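# Sublinear Communication Implies Horizontal Scalability in Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

An algorithm scales horizontally if it handles larger data sets by using more machines of the same capacity. General frameworks for distributed submodular maximization require a greedy-like subroutine, and they either let the capacity grow with the data or let the approximation factor decay. We prove that low communication alone implies horizontal scalability. Take *any* randomized protocol, with any number of rounds, in which many players attain ratio $\alpha$ with sublinear communication on a class of constrained submodular problems. Then ratio $\alpha-\varepsilon$ is attainable on $n$ items by $O(n/\mu)$ machines whose capacity $\mu$ is independent of $n$, in $O(\varepsilon^{-1}\log n)$ rounds. It follows that every class has a single threshold ratio, with polylogarithmic communication below it and linear communication above it. It also follows that the consistency assumption of earlier frameworks loses no generality. The transformation uses exponential local computation, and under a standard cryptographic assumption its central step cannot run in polynomial time.

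## 1. Introduction

Machines can be added to a cluster far more easily than memory can be added to a machine. Lucic et al. (2016) observed that the standard distributed algorithms for submodular maximization ignore this: to choose $k$ out of $n$ items, they need machines that hold about $\sqrt{nk}$ items. They proposed a tree of compression steps on machines of fixed capacity $\mu$. If greedy has ratio $\alpha$, their tree has ratio $\alpha/r$, where the number of rounds is $r\approx\log_{\mu/k}n$.

Their work raises a question that is not specific to greedy. *Which guarantees of distributed algorithms survive when the capacity is fixed?* A protocol may use sketches, coded messages, or long interaction among large machines. It is not apparent that small machines can reproduce its guarantee, let alone in few rounds.

**Our contribution.** We show that every guarantee obtained with sublinear communication survives.

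- A protocol for inputs of size at most $\mu$, whose communication is a small fraction of $\mu$, yields an algorithm of capacity $\mu$ for inputs of *every* size. The ratio drops by at most $\varepsilon$, and the number of rounds does not depend on that of the protocol (Theorem 3.3). If the communication on $N$ items is $\mathrm{poly}(k/\varepsilon)\,N^{1-\Omega(1)}$, then any capacity $\mu\ge\mathrm{poly}(k/\varepsilon)$ suffices, with $O(\varepsilon^{-1}\log_\mu n)$ rounds.
- Sublinear communication improves itself to $O(\log^2 n)$ per player, and can always be realized by a consistent algorithm (Theorem 4.1).
- Every randomized one-pass streaming algorithm, for any objective, yields an algorithm that only samples and discards items and has nearly the same ratio (Theorem 4.2).

The main step extracts a selection rule from an arbitrary protocol: *keep the items that influence the distribution of the transcript*. Few items can be influential, and the others remain invisible to the protocol even when $k$ of them are inserted together.

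The results concern capacity, rounds and communication. Evaluating the rule takes time that is independent of $n$ but exponential in the capacity and in the length of the protocol's random seed. Theorem 4.3 gives evidence that polynomial time is impossible for this step.

## 2. Background and Related Work

An *instance* consists of a finite ground set $V$, a function $f:2^V\to\mathbb R_{\ge0}$, and a hereditary (downward closed) nonempty family of feasible sets, each of size at most $k$. Unless stated otherwise $f$ is submodular, but it need not be monotone. For $U\subseteq V$, let $\mathrm{opt}(U)$ be the largest value of a feasible subset of $U$.

Mirzasoleiman et al. (2013) introduced the two-round distributed greedy algorithm. Barbosa et al. (2015) and Mirrokni & Zadimoghaddam (2015) proved constant factors for it under random partitioning. Kumar et al. (2013) implemented threshold greedy by sampling and pruning, with capacity $O(kn^\delta\log n)$. The trees of Lucic et al. (2016) and Gopal et al. (2024) reduce the capacity, with guarantees that weaken as the tree grows.

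The closest general result is due to Barbosa et al. (2016). They parallelize any *consistent* algorithm, meaning that items which leave its selection unchanged one at a time also leave its solution unchanged together. Their capacity grows as $\sqrt n$. We remove both the assumption and this growth.

| Framework | Subroutine | Capacity | Rounds | Ratio |
|---|---|---|---|---|
| Barbosa et al. (2015) | greedy | $\sqrt{nk}$ | $2$ | $\alpha/2$ |
| Lucic et al. (2016) | greedy | $\mu>k$ | $r\approx\log_{\mu/k}n$ | $\alpha/r$ |
| Barbosa et al. (2016) | consistent, selects $K$ items | $O(\sqrt{nK}/\alpha\varepsilon)$ | $O(1/\varepsilon)$ | $\alpha-\varepsilon$ |
| Theorem 3.3 | any protocol of cost $s$ on $\mu$ items | $\mu=\Theta(\Lambda ks/\varepsilon^4)$, $\Lambda\ge2$ | $O(\varepsilon^{-1}\log_\Lambda n)$ | $\alpha-\varepsilon$ |

*Table 1. Frameworks for hereditary constraints. Here $\alpha$ is the ratio of the subroutine. The first three preserve polynomial running time, and the last does not.*

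Several ingredients are borrowed. Replication is a form of the reweighting method of Clarkson (1995). Hinnenthal et al. (2019) implemented that method by copying items, and Assadi (2024) used it to approximate matchings in $O(\varepsilon^{-1}\log n)$ passes. Lemma 3.7 is a standard information bound, used in a similar spirit by Drucker (2015). Lemma 3.8 adapts the cut-and-paste arguments of Bar-Yossef et al. (2004) and Jayram (2009), which were developed for lower bounds. The new step is Theorem 3.4, which uses these lower-bound tools to construct a selection rule.

Two earlier theorems have a similar form to ours. Kane et al. (2019) proved a logarithmic-versus-linear dichotomy for deterministic two-party realizability problems in learning. Feldman et al. (2010) simulated streaming algorithms for symmetric functions on trees, also with superpolynomial local time. They showed that their simulation does not extend to problems with several valid answers.

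## 3. A Universal Multi-Round Framework

**Problem definition.** A *problem* is any class of instances, with a common $k$, that is closed under deleting items. Items have distinct identifiers and may carry arbitrary data. Whoever holds a set of items can read their data and evaluate $f$ and feasibility on its subsets. A machine of *capacity* $\mu$ holds at most $\mu$ items. Local computation is not charged.

**Protocols.** There are $m$ players, who share a random seed from a finite set. Each input item is assigned to a uniformly random player, independently. The players write on a public board.

The board and the seed determine who writes next, whether the next symbol is a bit or an item, and when to stop. The symbol may also depend on the writer's items. A posted item must belong to the writer or already be on the board. The output is a feasible set of posted items, determined by the board and the seed.

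On inputs of at most $N$ items, a bit costs $1$ and an item costs $\log_2N$. An *$(N,m,s)$-protocol*, where $s\ge1$, always has cost at most $s$ on such inputs. It has *ratio* $\alpha\le1$ if its expected value is at least $\alpha\cdot\mathrm{opt}$ on each of them.

Fix the seed, the assignment, and a set of at most $N$ items. By Kraft's inequality, the subsets of this set produce at most $2^s$ transcripts.

The model includes the two-round greedy algorithms. It also includes every $p$-pass streaming algorithm with memory $\sigma$, measured in the same units, even one that needs a random order. The players hand over the memory state, at total cost $O(pm\sigma)$. Some lower bound on $m$ is needed below, since a single player can solve any problem by posting $k$ items.

**Framework.** A *selection rule* $\mathcal A$ at capacity $\mu$ maps each set $T$ with $|T|\le\mu/2$ to a subset $\mathcal A(T)\subseteq T$, looking only at $T$. It has *size* $K$, a positive integer, if always $|\mathcal A(T)|\le K$.

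Like the tree of Lucic et al., Algorithm 1 repeatedly partitions the data at random and applies a rule on each machine. It then makes copies of the selected items, and it never deletes an original. A *token* is a copy of an item or a blank.

**Algorithm 1** REPLICATION

**Input:** $V$, a rule $\mathcal A$ of size $K$, capacity $\mu$, integers $B$ and $r$.

1. Set $\ell=2\lfloor\mu/4\rfloor$, $M=\lceil2n/\ell\rceil$, $n'=M\ell/2$ and $S=\emptyset$.
2. Let $D$ contain one token per item, padded with blanks to $n'$ tokens. Let $C_0$ consist of $n'$ blanks.
3. For $t=0,\dots,r-1$:
   - (a) Order the tokens of $D\uplus C_t$ uniformly at random, and give $\ell$ consecutive tokens to each of $M$ machines. Let $T_i$ be the set of items on machine $i$.
   - (b) Machine $i$ emits $B$ new tokens for each item of $\mathcal A(T_i)$, padded with blanks to $BK$ tokens.
   - (c) Machine 1 replaces $S$ by the best feasible subset of $T_1$, if that is better.
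   - (d) Draw $C_{t+1}$ as $n'$ tokens, uniformly without replacement, from $C_t$ together with the new tokens.
4. Return $S$.

**Proposition 3.1.** *Let $n\ge\mu\ge\max(2k,9)$ and $BK\le\mu/2$. Algorithm 1 takes $r$ rounds on $O(n/\mu)$ machines. No machine holds, sends or receives more than $\mu$ items in a round.*

Indeed, $\mu/3\le\ell\le\mu/2$. A machine receives $\ell$ tokens, holds at most $\ell+k$ items, and sends at most $\ell+BK$ tokens. Step (d) and the next step (a) combine into one random routing that does not depend on the data. In particular, no broadcast is needed.

We ask only one property of the rule.

**Definition 3.2.** *For $Y\subseteq V$ with $|Y|+1\le\mu/2$, let*
$$\mathrm{Rej}(Y)=\{x\in V\setminus Y:\ x\notin\mathcal A(Y\cup\{x\})\}.$$
*The rule is $\alpha$-safe if, for every instance and every such $Y$,*
$$\mathrm{opt}(Y)\ \ge\ \alpha\cdot\mathrm{opt}\big(Y\cup\mathrm{Rej}(Y)\big).$$

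For example, greedy with fixed tie-breaking returns the same set on $Y$ and on $Y\cup\mathrm{Rej}(Y)$, so it is safe with its usual ratio.

### 3.1. Approximation Factor for Arbitrary Protocols

Throughout, $0<\varepsilon<1$. The following is our main result.

**Theorem 3.3.** *Suppose a problem has a $(\mu,m,s)$-protocol with ratio $\alpha$, where*
$$m\ge\frac{4k^2}{\varepsilon}\qquad\text{and}\qquad\Lambda:=\frac{\varepsilon^4\mu}{5\cdot10^4\,ks}\ge2 .$$
*Then, on every instance with $n\ge\mu$ items, Algorithm 1 with a suitable rule returns a feasible set $S$ with*
$$\mathbb E[f(S)]\ge(\alpha-\varepsilon)\,\mathrm{opt}(V).$$
*It uses $O(n/\mu)$ machines of capacity $\mu$ and at most $\lceil(4/\varepsilon)\log_\Lambda(2n)\rceil$ rounds.*

The hypothesis does not involve $n$. If protocols with enough players have cost $o(N)$, it holds for every sufficiently large fixed $\mu$.

If the cost is at most $cN^{1-\beta}$, with $c\ge1$ and $\beta>0$, then every $\mu\ge(5\cdot10^4kc/\varepsilon^4)^{2/\beta}$ gives $\Lambda\ge\mu^{\beta/2}$. The number of rounds is then $O(\log_\mu n/(\beta\varepsilon))$. For $\mu=n^{\Omega(1)}$ and constant $\beta$ this is $O(1/\varepsilon)$, however many rounds the protocol used.

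The theorem follows from two statements.

**Theorem 3.4.** *Let $\mu\ge2k$ and $m\ge2k^2/\varepsilon$. Every $(\mu,m,s)$-protocol with ratio $\alpha$ yields an $(\alpha-\varepsilon)$-safe rule at capacity $\mu$ of size $\lfloor216\,ks/\varepsilon^3\rfloor$.*

**Theorem 3.5.** *Let $n\ge\mu\ge2k$. Let $\mathcal A$ be an $\alpha$-safe rule at capacity $\mu$ of size $K$, with $L:=\varepsilon\mu/(12K)\ge2$. With $B=\lfloor L\rfloor$ and $r=\lceil(2/\varepsilon)\log_L(2n)\rceil$, Algorithm 1 satisfies $\mathbb E[f(S)]\ge(1-\varepsilon)\,\alpha\,\mathrm{opt}(V)$.*

**Proof of Theorem 3.3** We may assume $\alpha>\varepsilon$. Apply both theorems with $\varepsilon/2$. Then $K\le1728\,ks/\varepsilon^3$, so $L\ge\varepsilon^4\mu/(41472\,ks)\ge\Lambda$. The ratio is at least $(1-\varepsilon/2)(\alpha-\varepsilon/2)\ge\alpha-\varepsilon$. Proposition 3.1 gives the resource bounds. □

Submodularity enters only through the following standard fact.

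**Lemma 3.6.** *Let $O$ be an optimal feasible subset of some $U\subseteq V$. If a random set $X$ misses each item of $O$ with probability at most $p$, then $\mathbb E[\mathrm{opt}(X)]\ge(1-p)f(O)$.*

The proofs of all lemmas are in Appendix A.

For an arbitrary nonnegative $f$, a union bound gives the lemma with $1-kp$ in place of $1-p$. Hence Theorems 3.3–3.5 hold for *every* objective once $\varepsilon$ is replaced by $\varepsilon/k$ in the hypotheses and resource bounds.

### 3.2. From Protocols to Safe Rules

For distributions on a finite set, let
$$h^2(P,Q)=\tfrac12\sum_w\Big(\sqrt{P(w)}-\sqrt{Q(w)}\Big)^2=1-\sum_w\sqrt{P(w)Q(w)}$$
be the squared Hellinger distance. We use three standard facts: $h$ is a metric, the total variation distance satisfies $\mathrm{TV}\le\sqrt2\,h$, and $\mathrm{KL}(P\|Q)\ge2h^2(P,Q)$ in nats.

Fix a $(\mu,m,s)$-protocol and $0<\eta\le1/2$. Let $\omega$ consist of the seed and the random assignment of $V$ to the players. Write $\Pi_\omega(X)$ for the transcript on input $X$. Let $Y_\eta$ be obtained from $Y$ by deleting each item with probability $\eta$, independently of the other items and of $\omega$.

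For $Z$ disjoint from $Y$, let $P_Y^Z$ be the law of
$$\big(\omega,\ \Pi_\omega(Y_\eta\cup Z)\big).$$
The *influence* of an item $x\notin Y$ is
$$\mathrm{Inf}(x\mid Y)=h^2\big(P_Y^{\emptyset},P_Y^{\{x\}}\big).$$
Only the assignment of $Y\cup\{x\}$ affects this number, so a machine that holds these items can compute it by enumeration.

The random deletions matter. If the players announce a hash of their inputs, then almost every item changes the transcript. Even so, few items can change its *distribution*.

**Lemma 3.7.** *Let $(\xi_x)_{x\in T}$ be independent bits, each equal to $0$ with probability $\eta\le1/2$, and let $\omega$ be independent of them. Let $\tau$ be a random variable with at most $2^s$ possible values for each value of $\omega$. If $P_{x,b}$ is the law of $(\omega,\tau)$ given $\xi_x=b$, then*
$$\sum_{x\in T}h^2(P_{x,0},P_{x,1})\le s/\eta .$$

The next lemma takes the place of consistency, and it holds for every protocol.

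**Lemma 3.8.** *Let $Y$ and $Z$ be disjoint, with $|Y\cup Z|\le\mu$ and $|Z|\le k$. Then*
$$\mathrm{TV}\big(P_Y^\emptyset,P_Y^Z\big)\ \le\ \frac{k^2}{2m}+\Big(8\sum_{z\in Z}\mathrm{Inf}(z\mid Y)\Big)^{1/2}.$$

**Proof of Theorem 3.4** Set $\eta=\varepsilon/3$ and $\delta=\eta^2/(8k)$, and define
$$\mathcal A(T)=\{x\in T:\ \mathrm{Inf}(x\mid T\setminus\{x\})>\delta\}.$$

*Size.* Apply Lemma 3.7 with $\xi$ the indicator vector of $T_\eta$ and $\tau=\Pi_\omega(T_\eta)$. Then $P_{x,0}=P^{\emptyset}_{T\setminus\{x\}}$ and $P_{x,1}=P^{\{x\}}_{T\setminus\{x\}}$. The influences therefore sum to at most $s/\eta$, and
$$|\mathcal A(T)|\le\frac{s}{\eta\delta}=\frac{216\,ks}{\varepsilon^3}.$$

*Safety.* Fix $Y$ with $|Y|+1\le\mu/2$. Let $O$ be optimal in $Y\cup\mathrm{Rej}(Y)$, and let $Z=O\setminus Y$. Then $|Y\cup Z|\le\mu$, and $\mathrm{Inf}(z\mid Y)\le\delta$ for each $z\in Z$. By Lemma 3.8,
$$\mathrm{TV}\big(P_Y^\emptyset,P_Y^Z\big)\le\varepsilon/4+\sqrt{8k\delta}\le2\eta .$$

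The value of the protocol's output is a function of $\omega$ and the transcript. Under both laws it lies in $[0,f(O)]$. Under $P_Y^\emptyset$ it is at most $\mathrm{opt}(Y)$.

Under $P_Y^Z$, the input $Y_\eta\cup Z$ is an instance of the problem and is independent of $\omega$. By the guarantee of the protocol and Lemma 3.6, the expected value is at least
$$\alpha\,\mathbb E[\mathrm{opt}(Y_\eta\cup Z)]\ge\alpha(1-\eta)f(O).$$
The two expectations differ by at most $2\eta f(O)$. Hence $\mathrm{opt}(Y)\ge(\alpha-3\eta)f(O)=(\alpha-\varepsilon)f(O)$. □

### 3.3. Approximation Factor for Safe Rules

An item that is often selected multiplies. Since the number of tokens is fixed, no item can be selected often without becoming common.

**Proof of Theorem 3.5** Let $O$ be optimal in $V$. Let $Y_t$ be the set of items among the first $\ell-1$ tokens of machine 1 in round $t$.

Fix $o\in O$. Let $c_t$ be its number of tokens in $D\uplus C_t$, so that $c_0=1$ and $1\le c_t\le n'+1\le2n$. Condition on $C_t$, and put
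$$p_t=\Pr\big[o\notin Y_t\cup\mathrm{Rej}(Y_t)\ \big|\ C_t\big].$$

*Growth.* Call a set of $\ell-1$ tokens *favorable* if its item set $Y$ satisfies $o\notin Y$ and $o\in\mathcal A(Y\cup\{o\})$. The fraction of favorable sets is $p_t$.

Call a token of $o$ *successful* if the other tokens on its machine form a favorable set. These other tokens are a uniform $(\ell-1)$-set avoiding the given token, and every favorable set avoids that token. So each token of $o$ is successful with probability at least $p_t$.

Let $\varphi$ be the fraction of the tokens of $o$ that are successful, so $\mathbb E[\varphi]\ge p_t$. Successful tokens lie on different machines, and each causes $B$ new tokens. The number $c'$ of tokens of $o$ just before step (d) is therefore at least $c_t(1+B\varphi)$. By concavity of the logarithm,
$$\ln c'\ge\ln c_t+\varphi\ln(1+B).\tag{1}$$

*Thinning.* Step (d) draws $n'$ out of $W=(1+\gamma)n'$ tokens, where $\gamma=2BK/\ell\le\varepsilon/2$. Exactly $u=c'-1$ of these $W$ tokens are copies of $o$, and $c_{t+1}$ is one more than the number of copies drawn. Using $\frac{u+1}{j+1}\binom uj=\binom{u+1}{j+1}$ and Vandermonde's identity,
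$$\mathbb E\Big[\frac{c'}{c_{t+1}}\ \Big|\ c'\Big]=\sum_{j\ge0}\frac{\binom{u+1}{j+1}\binom{W-u}{n'-j}}{\binom W{n'}}\le\frac{\binom{W+1}{n'+1}}{\binom W{n'}}=\frac{W+1}{n'+1}\le1+\gamma .$$
By Jensen's inequality, $\mathbb E[\ln c_{t+1}]\ge\mathbb E[\ln c']-\gamma$.

*Conclusion.* Combining this with (1) and summing over the rounds gives
$$\ln(2n)\ \ge\ \mathbb E[\ln c_r]\ \ge\ \ln(1+B)\sum_{t<r}\mathbb E[p_t]-r\gamma .$$
Since $\ln(1+B)\ge\max(1,\ln L)$, we obtain $\frac1r\sum_t\mathbb E[p_t]\le\varepsilon$.

Thus, for a uniformly random round $t$, the set $Y_t\cup\mathrm{Rej}(Y_t)$ misses each $o\in O$ with probability at most $\varepsilon$. Safety and Lemma 3.6 give
$$\mathbb E[f(S)]\ge\mathbb E[\mathrm{opt}(Y_t)]\ge\alpha\,\mathbb E[\mathrm{opt}(Y_t\cup\mathrm{Rej}(Y_t))]\ge\alpha(1-\varepsilon)f(O).\qquad\square$$

## 4. Consequences and Limits

### 4.1. A Single Threshold

Fix a problem, with a submodular or an arbitrary objective. Call a ratio $\alpha$ *attainable* if, for all $m_0$ and $\rho>0$, there is an $(N,m,s)$-protocol with ratio $\alpha$, $m\ge m_0$ and $s\le\rho N$. Let $\alpha^*$ be the supremum of the attainable ratios.

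By definition, every ratio above $\alpha^*$ costs $\Omega(n)$ once there are enough players. Below $\alpha^*$ the cost is exponentially smaller.

**Theorem 4.1.** *For every $\alpha<\alpha^*$, ratio $\alpha$ is achieved in expectation, on inputs of at most $n$ items, by each of the following. The constants depend only on the problem and on $\alpha$.*

1. *An algorithm with constant capacity and $O(\log n)$ rounds.*
2. *A randomized algorithm that selects $O(\log n)$ items, returns their best feasible subset, and is consistent for each fixed seed.*
3. *A streaming algorithm for arbitrary orders that makes $O(\log n)$ passes and stores $O(\log n)$ items.*
4. *For every $m$, a protocol of cost $O(m\log^2n)$, even if the items are assigned adversarially.*

**Proof of Theorem 4.1** Choose $\alpha'\in(\alpha,\alpha^*)$ and $\varepsilon$ with $(1-k\varepsilon)\alpha'\ge\alpha$. Theorem 3.4 and the remark after Lemma 3.6 give $\alpha'$-safe rules with $K/\mu$ arbitrarily small. Fix one with $K/\mu\le\varepsilon/24$. Part 1 follows from Theorem 3.5 and the same remark.

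For the other parts, let $\ell=2\lfloor\mu/4\rfloor$ and $r=\lceil(2/\varepsilon)\log_2n\rceil$. Give every item weight $1$. In each of $r$ rounds, draw $\ell-1$ items independently, in proportion to weight, and call their set $Y_t$. Then double the weight of each item outside $Y_t\cup\mathrm{Rej}(Y_t)$. At the end, select $\bigcup_tY_t$.

Among $\ell$ independent draws, at most $K$ are both unrepeated and chosen by $\mathcal A$ from the set of all $\ell$ draws. By symmetry, the expected fraction of the weight that is doubled in a round is at most $K/\ell\le\varepsilon/8$. The final total weight $W$ therefore satisfies
$$\mathbb E[\log_2W]\le\log_2n+r\varepsilon/2\le r\varepsilon .$$
No item is doubled more than $\log_2W$ times. So in a random round, each item lies outside $Y_t\cup\mathrm{Rej}(Y_t)$ with probability at most $\varepsilon$. Safety and a union bound give ratio $(1-k\varepsilon)\alpha'\ge\alpha$.

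The weight of an item depends only on that item and on the earlier samples. This allows three implementations.

For part 2, let the seed give each item an independent standard exponential variable for each draw. The item minimizing this variable divided by its weight wins the draw. Suppose that each item of a set $X$ wins no draw when it is added alone to an input $U$. By induction over the draws, the runs on $U$ and on $U\cup X$ have the same winners.

For part 3, each round is one pass of weighted reservoir sampling, with weights recomputed from the stored samples.

For part 4, each player announces its total weight in each round. This is an integer of size at most $n2^r$, so it takes $O(\log n)$ bits. The seed then determines the draws, and their owners post them. □

Part 4 used only a safe rule. Hence $\alpha^*$ is *exactly* the supremum of the ratios of safe rules with arbitrarily small $K/\mu$.

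### 4.2. One-Pass Algorithms Need No Replication

Consider a randomized one-pass streaming algorithm for at most $\mu$ items. Assume that it has ratio $\alpha$ on every order chosen independently of its seed. It outputs a subset of its stored items and cannot recover an item it has dropped. For each seed and each set of at most $\mu$ items, assume that streams from this set lead to at most $2^s$ states, where $s\ge1$.

A *pruning step* broadcasts a uniform sample of the surviving items, after which each machine permanently discards some of its own items. This is the pattern of Kumar et al. (2013).

**Theorem 4.2.** *Let $f$ be any nonnegative objective. Suppose that $\Lambda:=\varepsilon^2\mu/(8rk^4s)\ge2$ and $n\le\varepsilon\mu\Lambda^r/2$. Then $r$ pruning steps, followed by one step on a single machine, achieve ratio $\alpha-2\varepsilon$ at capacity $\mu$.*

Thus capacity $O(rk^4s\,\varepsilon^{-2}n^{1/(r+1)})$ suffices. The exponent of $n$ is that of a compression tree with $r+1$ levels, and the ratio does not decay with $r$.

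**Proof of Theorem 4.2** Let $b=\lfloor\mu/(2rk)\rfloor$, $\delta=\varepsilon^2/(2k^2)$ and $A_0=V$. In step $t=0,\dots,r-1$, draw lists $(t,1),\dots,(t,k)$, each of $b$ independent uniform items of $A_t$. If $A_t$ is empty, all later lists are empty. Machines keep all lists, which contain at most $\mu/2$ items in total.

The lists define a random stream made of blocks, in lexicographic order. Block $(t,j)$ takes the distinct items of list $(t,j)$ that occur in no earlier list, keeps each with probability $1/2$, and sorts them by identifier.

Let $\mathrm{Inf}_{t,j}(x)$ be the squared Hellinger distance between the laws of (seed, state after block $(t,j)$) with and without $x$ added to that block. Set it to $0$ if $x$ occurs in list $(t,j)$ or in an earlier list. The survivors are
$$A_{t+1}=\{x\in A_t:\ \mathrm{Inf}_{t,j}(x)>\delta\text{ for some }j\}.$$
Let $F$ consist of $A_r$ and all sampled items. Return the best feasible subset of $F$ if $|A_r|\le\mu/2$, and the empty set otherwise.

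*Size.* Condition on all lists before $(t,j)$. List $(t,j)$ and an independent uniform $x\in A_t$ form $b+1$ exchangeable draws. By Lemma 3.7 with $\eta=1/2$, at most $2s/\delta$ of them have influence above $\delta$ relative to the others. Summing over $j$,
$$\mathbb E|A_{t+1}|\le\frac{2ks}{\delta(b+1)}\,\mathbb E|A_t|\le\frac{\mathbb E|A_t|}{\Lambda}.$$
By Markov's inequality, $|A_r|\le\mu/2$ with probability at least $1-\varepsilon$.

*Value.* Fix all lists, and let $O=\{o_1,o_2,\dots\}$ be optimal in $V$. If $o_j\notin F$, insert it into block $(t,j)$, where $t$ is the step that discarded it. Then append the items of $O$ that are still absent from the stream. The appended items lie in $F$.

The resulting stream contains $O$, has at most $\mu$ items and no repetitions, and is independent of the seed. Its expected output value is therefore at least $\alpha f(O)$.

Consider the pair (seed, state) just before the appended items. Undo the insertions one at a time, earliest first. The two streams compared at each stage have no insertion before the block concerned, and their later blocks have the same law. So each stage changes the law of the pair by at most $\sqrt{2\delta}$ in total variation, for a total of at most $\varepsilon$.

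Without insertions, the state holds only items of $F$. Hence the output lies in $F$ with probability at least $1-\varepsilon$, and $\mathrm{opt}(F)\ge(\alpha-\varepsilon)f(O)$. Together with the size bound, this gives ratio $\alpha-2\varepsilon$. □

### 4.3. The Cost of Local Computation

An efficient protocol need not have an efficient safe rule. We use the standard SXDH assumption. For security parameter $\lambda$, it provides groups $G_1,G_2$ of prime order $q\ge2^\lambda$ with an efficient nondegenerate pairing, such that the decisional Diffie–Hellman problem is hard in both. The idea of two objects that reveal themselves only to each other comes from dual system encryption (Waters, 2009).

**Theorem 4.3.** *Under SXDH, there is a family of problems with $k=2$ and $f(S)=|S|$ with the following properties.*

1. *For all $N$ and $m$, a polynomial-time protocol has ratio $1-1/q$ and cost $m\,\mathrm{poly}(\lambda)+O(\log N)$.*
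2. *For any polynomial $\mu=\mu(\lambda)\ge20$, no polynomial-time rule of size at most $\mu/20$ is $\alpha$-safe with $\alpha>1/2$.*

**Proof of Theorem 4.3** A *left* item carries a vector $u\in\mathbb F_q^3$ in the exponent of $G_1$. A *right* item carries a vector $v\in\mathbb F_q^3$ in the exponent of $G_2$. The feasible sets are those of size at most one and the left–right pairs with $\langle u,v\rangle\ne0$. The pairing tests this condition.

For part 1, each player announces, in the exponent, a uniformly random linear combination of its left vectors. The first player holding a right item that is not orthogonal to some announced vector posts that item. The first player holding a feasible partner then posts the partner. If no such right item exists, any one item is posted. When a feasible pair exists, one is found with probability at least $1-1/q$.

For part 2, choose a uniformly random pair of orthogonal one-dimensional subspaces $U,W\subseteq\mathbb F_q^3$. Let $Y$ consist of $a=\lfloor\mu/5\rfloor$ left items uniform in $U$ and $a$ right items uniform in $W$. Then $\mathrm{opt}(Y)=1$. Add a left item $x$ uniform in $W^\perp$ and a right item $y$ uniform in $U^\perp$, and assign all identifiers by a random permutation.

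The pair $\{x,y\}$ is feasible with probability $(1-1/q)^2$. In that case a rule that is safe for some $\alpha>1/2$ cannot reject both items. So for infinitely many $\lambda$, one of the two, say $x$, satisfies $\Pr[x\in\mathcal A(Y\cup\{x\})]\ge0.4$. If $x$ were instead uniform in $U$, exchangeability would bound this probability by $(\mu/20)/(a+1)\le1/4$.

Now take a Diffie–Hellman challenge in $G_1$ with exponents $(c,d,z)$. Choose $W$ and a random basis $b_1,b_2$ of $W^\perp$. Let $U$ be spanned by $b_1+cb_2$, and give $x$ the vector $db_1+zb_2$. The set $Y\cup\{x\}$ can be generated from the challenge. The vector of $x$ is uniform in $U$ if $z=cd$, and uniform in $W^\perp$ if $z$ is uniform. Running the rule thus distinguishes the two cases with advantage at least $0.15$, a contradiction. The case of $y$ is symmetric and uses $G_2$. □

This rules out a polynomial-time version of Theorem 3.4. It does not rule out efficient fixed-capacity algorithms of another form.

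## 5. Conclusion

For any class of subset selection instances closed under deletion, a ratio that many players achieve with sublinear communication is also achievable, up to $\varepsilon$, by machines of fixed capacity. Submodularity saves a factor of $k$ in our bound on the number of rounds. Apart from local running time, the search for such algorithms can therefore be restricted to rules that select a few items from a small set.

Two questions remain open. One is which natural classes of protocols yield efficient safe rules. The other is whether the theorem extends to protocols that may repartition all of the data free of charge.

## References

Assadi, S. A simple $(1-\varepsilon)$-approximation semi-streaming algorithm for maximum (weighted) matching. In *SOSA*, 2024.

Bar-Yossef, Z., Jayram, T. S., Kumar, R., and Sivakumar, D. An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences*, 68(4), 2004.

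Barbosa, R., Ene, A., Nguyen, H. L., and Ward, J. The power of randomization: Distributed submodular maximization on massive datasets. In *ICML*, 2015.

Barbosa, R., Ene, A., Nguyen, H. L., and Ward, J. A new framework for distributed submodular maximization. In *FOCS*, 2016.

Clarkson, K. L. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42(2), 1995.

Drucker, A. New limits to classical and quantum instance compression. *SIAM Journal on Computing*, 44(5), 2015.

Feldman, J., Muthukrishnan, S., Sidiropoulos, A., Stein, C., and Svitkina, Z. On distributing symmetric streaming computations. *ACM Transactions on Algorithms*, 6(4), 2010.

Gopal, S., Ferdous, S. M., Maji, H. K., and Pothen, A. GreedyML: A parallel algorithm for maximizing constrained submodular functions. arXiv:2403.10332, 2024.

Hinnenthal, K., Scheideler, C., and Struijs, M. Fast distributed algorithms for LP-type problems of low dimension. In *DISC*, 2019.

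Jayram, T. S. Hellinger strikes back: A note on the multi-party information complexity of AND. In *APPROX-RANDOM*, 2009.

Kane, D. M., Livni, R., Moran, S., and Yehudayoff, A. On communication complexity of classification problems. In *COLT*, 2019.

Kumar, R., Moseley, B., Vassilvitskii, S., and Vattani, A. Fast greedy algorithms in MapReduce and streaming. In *SPAA*, 2013.

Lucic, M., Bachem, O., Zadimoghaddam, M., and Krause, A. Horizontally scalable submodular maximization. In *ICML*, 2016.

Mirrokni, V. and Zadimoghaddam, M. Randomized composable core-sets for distributed submodular maximization. In *STOC*, 2015.

Mirzasoleiman, B., Karbasi, A., Sarkar, R., and Krause, A. Distributed submodular maximization: Identifying representative elements in massive data. In *NIPS*, 2013.

Waters, B. Dual system encryption: Realizing fully secure IBE and HIBE under simple assumptions. In *CRYPTO*, 2009.

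## A. Detailed Analysis of Lemmas 3.6–3.8

**Proof of Lemma 3.6** Order $O$, and let $g_o$ be the marginal value of $o$ with respect to its predecessors. By submodularity, heredity and optimality, $g_o\ge f(O)-f(O\setminus\{o\})\ge0$.

Every $A\subseteq O$ is feasible and, by submodularity, satisfies
$$f(A)\ge f(\emptyset)+\sum_{o\in A}g_o,$$
with equality for $A=O$. Take $A=X\cap O$ and take expectations, using $f(\emptyset)\ge0$. □

**Proof of Lemma 3.7** The bits are independent of each other and of $\omega$. Measuring information in nats,
$$\sum_{x\in T}I(\xi_x;\omega,\tau)\le I(\xi;\omega,\tau)=I(\xi;\tau\mid\omega)\le s\ln2\le s .$$
Let $P$ be the unconditional law of $(\omega,\tau)$. Since $\eta\le1-\eta$,
$$\begin{aligned}
I(\xi_x;\omega,\tau)&=\eta\,\mathrm{KL}(P_{x,0}\|P)+(1-\eta)\,\mathrm{KL}(P_{x,1}\|P)\\
&\ge2\eta\big(h^2(P_{x,0},P)+h^2(P_{x,1},P)\big)\\
&\ge\eta\,h^2(P_{x,0},P_{x,1}),
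\end{aligned}$$
where the last step uses the triangle inequality. Summing over $x$ proves the lemma. □

**Proof of Lemma 3.8** Two items of $Z$ share a player with probability at most $k^2/(2m)$. Fix an $\omega$ for which this does not happen. For $A\subseteq Z$, let $p_A$ be the law of $\Pi_\omega(Y_\eta\cup A)$.

*Cut and paste.* A transcript $\tau$ occurs exactly when each player, given the relevant prefixes of $\tau$, would write the symbols that $\tau$ prescribes. For each player this is a condition on its own items only. These item sets are independent, so
$$p_A(\tau)=\prod_{j=1}^m q_j(\tau,A_j),$$
where $A_j$ is the part of $A$ assigned to player $j$, and $q_j(\tau,A_j)$ is the probability that the condition for player $j$ holds.

If $A,A'\subseteq Z$ are disjoint, then for each $j$ one of $A_j$ and $A'_j$ is empty. Thus $p_A(\tau)\,p_{A'}(\tau)=p_\emptyset(\tau)\,p_{A\cup A'}(\tau)$ for every $\tau$, which gives
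$$h^2(p_A,p_{A'})=h^2(p_\emptyset,p_{A\cup A'}).\tag{2}$$

*Merging.* We follow Jayram (2009). Write $d(A)=h^2(p_\emptyset,p_A)$. Let $A^1,\dots,A^w$ be disjoint subsets of $Z$, with $w$ even, and define the vectors $u_i=(\sqrt{p_{A^i}}-\sqrt{p_\emptyset})/\sqrt2$. By (2),
$$\sum_{i<j}d(A^i\cup A^j)=\sum_{i<j}\|u_i-u_j\|^2=w\sum_i\|u_i\|^2-\Big\|\sum_iu_i\Big\|^2\le w\sum_id(A^i).$$
A uniformly random perfect matching contains each pair with probability $1/(w-1)$. So the sets can be merged in pairs while the sum of their $d$-values grows by a factor of at most $w/(w-1)$.

Start with the singletons of $Z$, padded with empty sets to a power of two, and merge until one set remains. The total factor is at most
$$\prod_{i\ge1}\frac1{1-2^{-i}}\le\frac{2}{1-\sum_{i\ge2}2^{-i}}=4 .$$
Hence $d(Z)\le4\sum_{z\in Z}d(\{z\})$, and
$$\mathrm{TV}(p_\emptyset,p_Z)\le\Big(8\sum_{z\in Z}d(\{z\})\Big)^{1/2}.\tag{3}$$

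*Averaging.* Now let $\omega$ vary, and define $p_A$ and $d$ in the same way for every $\omega$. All the laws $P_Y^A$ have the same marginal on $\omega$. Therefore
$$\mathrm{TV}(P_Y^\emptyset,P_Y^Z)=\mathbb E_\omega[\mathrm{TV}(p_\emptyset,p_Z)]\qquad\text{and}\qquad\mathrm{Inf}(z\mid Y)=\mathbb E_\omega[d(\{z\})].$$
Bound the total variation by $1$ when two items of $Z$ share a player, and by (3) otherwise. Jensen's inequality completes the proof. □
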